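\documentclass[reqno]{amsart}
\usepackage{natbib}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{e}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\hth}{\hat\theta}

\begin{document}

\title[Recovery of the shocks of GSB process]{Recovery of the shocks of GSB process: A sharp threshold for the residual recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

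\begin{abstract}
The recovery of the innovations of a Gaussian Split-BREAK (GSB) process of finite or infinite order is studied. Under the known invertibility condition, the innovations are shown to be determined by the observations. The residual recursion used to compute them has, however, a different threshold. In the integrated model with critical value $c$ and innovation variance $\sigma^2$, it is consistent for all coefficient sequences if and only if $c\le c_*\sigma^2$, where $c_*\approx0.424$ is explicit. Above this value there are models in which it misclassifies a positive fraction of the shocks forever, although all parameters are known and its linearization is stable. A finite mean lag rules this out, and no moment of lower order does. For models of order $p$, the worst-case number of misclassified shocks passes at the same threshold from $\mathrm O(p)$ to exponential in $p$.
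\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

The STOPBREAK process of \citet{ES} was designed to separate the permanent shocks of a time series from the transitory ones. In the Split-BREAK process of \citet{SPP}, a shock is permanent when the square of the preceding shock exceeds a critical value $c$. \citet{SMJ} studied its Gaussian version, the GSB process, and also considered increments of infinite order. Shocks are not observed, so they have to be computed before they can be classified. That paper does so by a \emph{residual recursion}, in which earlier residuals take the place of earlier shocks. It also states the invertibility condition $\kappa b_c<1$, where $\kappa$ is the sum of the coefficients and $b_c$ is the probability of a small shock. The inversion formula behind this condition contains the true classification of all past shocks. Thus it leaves open whether the data determine the shocks, and whether the recursion finds them.

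Convergence of the residual recursion is the definition of invertibility proposed by \citet{GA}, and conditional likelihood methods and forecasts rest on it. It is usually proved by contraction, as in \citet{SM}. \citet{LTL} obtained sharp conditions for first-order threshold moving averages whose regimes are observed. \citet{GM} gave sufficient conditions for a first-order model whose regime depends on the size of the shock. \citet{CT} described local invertibility by a Lyapunov exponent and distinguished it from global invertibility. To our knowledge, no sharp criterion has been available for high-order models whose regimes are triggered by the unobserved shocks.

In this paper we show that the data do determine the shocks when $\kappa b_c<1$, but that for the recursion the constant $b_c$ has to be replaced by
\begin{equation}\label{R}
R_c=b_c+\frac2\pi\,\E^{-c/(2\sigma^2)} .
\end{equation}
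If $\kappa R_c\le1$ and $c\le\sigma^2$, the recursion is always consistent. Our main result is the converse. Whenever $\kappa R_c>1$, there is a model in which the recursion almost surely misclassifies a positive fraction of the shocks. The residuals do not explode, and the linearized recursion is stable. Instead, each misclassification produces further ones, and this population of errors survives. In the integrated case $\kappa=1$, the two results give a necessary and sufficient condition on $c/\sigma^2$.

Error propagation of this type is familiar in decision-feedback equalizers \citep{DMM}. Persistent disagreement between linearly stable trajectories has been observed numerically in lattices of discontinuous maps \citep{PLOK,AP}. Here there is only one time series, and every model of finite order eventually recovers. Survival has to be built up over infinitely many time scales, in the spirit of \citet{NS} and \citet{BK}. Unlike their systems, ours is not monotone: errors have random signs and can cancel each other. Most of the work goes into controlling this cancellation.

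Section \ref{sec:2} contains the definitions and the equation for the errors. The positive results are proved in Section \ref{sec:3}. In Section \ref{sec:4} we study how errors propagate, and in Section \ref{sec:5} we prove the main theorems. They are applied to the integrated GSB process in Section \ref{sec:6}, and Section \ref{sec:7} concludes.

\section{Residual recursion. Definition and main properties}
\label{sec:2}

Let $(\eps_t)_{t\in\Z}$ be i.i.d.\ $\N(0,\sigma^2)$, let $\F_t=\sigma(\eps_s:s\le t)$, and let $c>0$.

\begin{definition}
Put $\theta_t=I(\eps_{t-1}^2\le c)$ and $b_c=P\{\theta_t=1\}$. The \emph{Split--MA process} with coefficients $\alpha_j\ge0$ is
\begin{equation}\label{X}
X_t=\eps_t-\sum_{j\ge1}\alpha_j\theta_{t-j}\eps_{t-j},\qquad \kappa:=\sum_{j\ge1}\alpha_j<\infty .
\end{equation}
It has \emph{order at most $p$} if $\alpha_j=0$ for $j>p$.
\end{definition}

This is the series of increments $Y_t-\sum_j\alpha_jY_{t-j}$ of a GSB process $(Y_t)$. We suppose that $X_1,X_2,\dots$ are observed and that all parameters are known. \emph{Throughout the paper we assume $\kappa b_c<1$.} This is automatic when $\kappa\le1$.

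\begin{definition}
Put $e_t=\hth_t=0$ for $t\le0$. The \emph{residual recursion} is
\begin{equation}\label{rec}
\hth_t=I(e_{t-1}^2\le c),\qquad e_t=X_t+\sum_{j\ge1}\alpha_j\hth_{t-j}e_{t-j},\qquad t\ge1 .
\end{equation}
It is \emph{consistent} if $e_t-\eps_t\to0$ in probability. A time $t$ is an \emph{error} if $\chi_t:=\hth_t-\theta_t\ne0$. We write $\cE(J)$ for the number of errors in $J\subset\Z$, and $\cE_\infty$ for the number of errors $t\ge1$.
\end{definition}

For $p=\alpha_1=1$, this is, up to the initial values, the procedure applied in Section 6 of \citet{SMJ}.

In all proofs we rescale so that $\sigma=1$. We write $r=\sqrt c$, $b=b_c$ and $\mu=E|\eps_0|=\sqrt{2/\pi}$, and denote the standard Gaussian density and CDF by $\phi$ and $\Phi$. Then $R_c=b+2\phi(r)\mu$. Intervals of times consist of integers. The letters $a$ and $C$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on $\kappa$ and $r$.

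Put $D_t=e_t-\eps_t$ for $t\ge1$, $D_t=0$ for $t\le0$, and $\zeta_t=\hth_te_t-\theta_t\eps_t$. Then
\begin{equation}\label{D}
D_t=\sum_{j\ge1}\alpha_j\zeta_{t-j}\quad(t\ge1),\qquad \zeta_t=\hth_tD_t+\chi_t\eps_t\quad(t\in\Z).
\end{equation}
The variables $D_t$, $\hth_t$ and $\chi_t$ are $\F_{t-1}$-measurable. Thus $\zeta_t=\theta_tD_t$ if $t$ is not an error, while an error injects the new Gaussian variable $\pm\eps_t$. Moreover,
\begin{equation}\label{int}
P\{\chi_{t+1}\ne0\mid\F_{t-1}\}=\psi(D_t),\qquad t\ge1,
\end{equation}
where $\psi(x)=P\{I(|\eps_0+x|\le r)\ne I(|\eps_0|\le r)\}$. We often use the fact that $|\eps_0+x|$ is stochastically larger than $|\eps_0|$.

\begin{lemma}\label{L:psi}
Let $\bar\psi(x)=\Phi(r+x)-\Phi(r-x)$ for $x\ge0$.
\begin{itemize}
\item[(i)] $\psi(x)\le\bar\psi(|x|)\le|x|$ and $\bar\psi'(0)=2\phi(r)$. If $r\le1$, then $\bar\psi$ is strictly concave.
\item[(ii)] For each $\lambda\in(0,2\phi(r))$ there is $x_0>0$ such that $\psi(x)\ge\lambda(|x|\wedge x_0)$ for all $x$. In particular, $\psi(x)\ge a(|x|\wedge1)$.
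\end{itemize}
\end{lemma}

\begin{proof}
The function $\psi$ is even. For $x\ge0$, the symmetric difference of $[-r,r]$ and $[-r-x,r-x]$ is contained in $[-r-x,-r]\cup[r-x,r]$. Hence $\psi(x)\le\bar\psi(x)$, with equality for $x\le2r$. For $x>2r$ we have $\psi(x)\ge b$. Finally, $\bar\psi'(x)=2\phi(r)\E^{-x^2/2}\cosh(rx)$ lies in $(0,1)$, and it is strictly decreasing if $r\le1$. Both assertions follow.
\end{proof}

We define majorants of $|D_t|$ and $|\zeta_t|$ by $\bar D_t=0$ for $t\le0$ and
\[
\bar D_t=\sum_{j\ge1}\alpha_j\bar\zeta_{t-j}\quad(t\ge1),\qquad \bar\zeta_t=\hth_t\bar D_t+|\chi_t\eps_t|\quad(t\in\Z).
\]

\begin{lemma}\label{L:bound}
We have $\sup_t(E\bar\zeta_t+E\bar D_t)\le C$. If $r\le1$, then also
\begin{equation}\label{contr}
E\bar\zeta_t\le b\,E\bar D_t+\mu\,\bar\psi(E\bar D_{t-1}),\qquad t\ge2 .
\end{equation}
\end{lemma}

\begin{proof}
For $t\le1$ we have $E\bar\zeta_t\le(1+\kappa)\mu$. For $t\ge2$ write $\bar D_t=\alpha_1|\chi_{t-1}\eps_{t-1}|+G$, where $G\ge0$ is $\F_{t-2}$-measurable. Since $\hth_t=I(|\eps_{t-1}+D_{t-1}|\le r)$, we have $E(\hth_t\mid\F_{t-2})\le b$. Therefore $E\bar\zeta_t\le bE\bar D_t+(1+\kappa)\mu$. By induction $E\bar\zeta_t\le(1+\kappa)\mu/(1-\kappa b)$, which gives the first claim.

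If $r\le1$, then $b\ge\frac56\cdot2r\phi(0)$. As $\E^{-1/2}<\frac56\mu$, for every $x$ we get
\[
E\big[|\eps_0|\,I(|\eps_0+x|\le r)\big]\le2r\phi(1)\le b\mu .
\]
Hence $E(\hth_t\bar D_t)\le bE\bar D_t$. Also $E|\chi_t\eps_t|=\mu E\psi(D_{t-1})\le\mu\bar\psi(E\bar D_{t-1})$ by Jensen's inequality.
\end{proof}

\section{Recovery of the innovations}
\label{sec:3}

We first show that the observations contain the information which the recursion is meant to extract.

\begin{theorem}\label{T:inv}
There are functions $\tilde\eps_T$ of $X_1,\dots,X_T$ such that
\[
\Delta_T:=E\big[\sigma^{-2}(\tilde\eps_T-\eps_T)^2\wedge1\big]\longrightarrow0 .
\]
In particular, $\eps_t$ is almost surely a function of $(X_s)_{s\le t}$. If the order is at most $p$ and $\kappa\le1$, then $\Delta_T\le Cp(\log T)/T$ for $T\ge2$.
\end{theorem}

\begin{proof}
Let $\mathsf h$ and $\mathsf H$ denote differential and discrete entropy. The variable $\xi_T=X_T-\eps_T$ is $\F_{T-1}$-measurable. Hence the nonincreasing sequence
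\[
k_T=\mathsf h(X_T\mid X_1,\dots,X_{T-1})-\mathsf h(\eps_0)
\]
is the expected Kullback--Leibler divergence of $\N(\xi_T,1)$ from the law of $X_T$ given $X_1,\dots,X_{T-1}$. Let $\tilde\xi_T$ be the median of the latter law, and put $\tilde\eps_T=X_T-\tilde\xi_T$. Pinsker's inequality gives $E(\Phi(\tilde\xi_T-\xi_T)-\frac12)^2\le k_T/2$. Thus $\Delta_T\le Ck_T$.

Iterate the identity $\eps_t=X_t+\sum_j\alpha_j\theta_{t-j}\eps_{t-j}$ a total of $m$ times. Each term of the remainder contains one innovation and $m$ distinct indicators, at most one of which depends on that innovation. So the remainder has $L^1$-norm at most $\kappa^mb^{m-1}\mu\to0$. It follows that $\xi_0$ and $\theta_0$ are functions of $(X_s,\theta_s)_{s<0}$. With $\mathcal G_m=\sigma(X_s,\theta_s:-m\le s<0)$, martingale convergence yields
\[
u_m:=\mathsf H(\theta_0\mid\mathcal G_m)\to0,\qquad v_m:=E\,\mathrm{Var}(\xi_0\mid\mathcal G_m)\to0 .
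\]
Apply the chain rule to $\theta_1,X_1,\dots,\theta_T,X_T$, and bound the differential entropies by Gaussian ones. This gives
\[
\mathsf h(X_1,\dots,X_T)\le Cm+T\big[u_m+\mathsf h(\eps_0)+\tfrac12\log(1+v_m)\big].
\]
Since $Tk_T\le\mathsf h(X_1,\dots,X_T)-T\mathsf h(\eps_0)$, we obtain $k_T\to0$. The second claim follows by stationarity.

For the last claim, round $\theta_s\eps_s$, $-p<s\le0$, to the grid $T^{-7}\Z$. These values and $\theta_1$ have entropy at most $Cp\log T$. Start the recursion from them, and call its residuals $\eps_t+D_t'$. Since $\kappa\le1$, we have $|D'_t|\le T^{-7}$ up to the first error, so an error occurs by time $T$ with probability at most $T^{-6}$. Also $|D'_t|\le T^{-7}+\sum_{1\le s<t}|\eps_s|$ always. The Cauchy--Schwarz inequality gives $E(D_t')^2\le C/T$ for $t\le T$. Consequently
\[
\mathsf h(X_1,\dots,X_T)\le Cp\log T+\sum_{t=1}^T\mathsf h(\eps_t+D'_t)\le Cp\log T+T\mathsf h(\eps_0).\qedhere
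\]
\end{proof}

The next two theorems give conditions under which the recursion succeeds. The first restricts the size of the coefficients, and the second their decay.

\begin{theorem}\label{T:sub}
If $c\le\sigma^2$ and $\kappa R_c\le1$, then $E|e_t-\eps_t|\to0$. If moreover $\kappa R_c<1$, then $E\cE_\infty\le1+C\sum_jj\alpha_j$.
\end{theorem}

\begin{proof}
By Lemma \ref{L:bound}, $\delta=\limsup_tE\bar D_t$ is finite and satisfies
\[
\delta\le\kappa\limsup_tE\bar\zeta_t\le\kappa\big(b\delta+\mu\bar\psi(\delta)\big).
\]
If $\delta>0$, strict concavity makes the right side smaller than $\kappa R_c\delta\le\delta$. Hence $\delta=0$. Summing (\ref{contr}) and using $\bar\psi(x)\le2\phi(r)x$, we also get
\[
\sum_{t=1}^TE\bar D_t\le C\sum_j(j+1)\alpha_j+\kappa R_c\sum_{t=1}^TE\bar D_t .
\]
It remains to note that $E\cE_\infty\le1+\sum_{t\ge1}E\bar D_t$, by (\ref{int}).
\end{proof}

\begin{theorem}\label{T:mean}
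If $\sum_jj\alpha_j<\infty$, then almost surely $\cE_\infty<\infty$ and $\sum_{t\ge1}|e_t-\eps_t|<\infty$. If the order is at most $p$, then $E\cE_\infty\le\E^{Cp}$.
\end{theorem}

\begin{proof}
Call $t\ge1$ a \emph{reset} if $r<|\eps_t|\le r+1$ and $\eps_tD_t\ge0$. Given $\F_{t-1}$, this has probability at least $a_0=\Phi(r+1)-\Phi(r)$. It forces $\theta_{t+1}=\hth_{t+1}=\zeta_{t+1}=0$. If the order is at most $p$, then $D_t$ and $\chi_t$ vanish forever after $p+1$ consecutive resets. This proves the second claim.

For the first, put $A_k=\sum_{j\ge k}\alpha_j$, fix $\ell\ge1$, and define the $\F_{T-1}$-measurable variable
\[
G_T=A_\ell(|D_T|+r+1)+\sum_{s<T}A_{T+\ell-s}|\zeta_s| .
\]
By Lemma \ref{L:bound}, $\sup_TEG_T\le C\sum_{k\ge\ell}A_k$. Suppose that $T,\dots,T+\ell-1$ are resets. Then $\zeta_{T+1}=\dots=\zeta_{T+\ell}=0$, and $f_t=\sum_{s\le T}\alpha_{t-s}|\zeta_s|$ satisfies $\sum_{t\ge T+\ell}f_t\le G_T$.

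Let $\tau$ be the first error after $T+\ell$, and put $v_t=E(|D_t|I(\tau\ge t)\mid\F_{T+\ell-1})$ for $t\ge T+\ell$. For $s>T+\ell$, the variable $D_sI(\tau\ge s)$ is $\F_{s-2}$-measurable, while $\theta_s$ is independent of $\F_{s-2}$. Therefore
\[
v_t\le f_t+b\sum_{T+\ell<s<t}\alpha_{t-s}v_s,\qquad\text{and so}\qquad\sum_tv_t\le\frac{G_T}{1-\kappa b}.
\]
By (\ref{int}), the last sum also bounds the conditional probability of $\tau<\infty$.

Let $\Omega_0$ be the event in the first claim. We have shown that $P(\Omega_0\mid\F_{T-1})\ge a_0^\ell/2$ on $\{G_T\le(1-\kappa b)/2\}$. L\'evy's zero--one law and Markov's inequality give $P(\Omega_0)\ge1-C\sum_{k\ge\ell}A_k$. Now let $\ell\to\infty$.
\end{proof}

\section{Propagation of errors}
\label{sec:4}

In this section and the next one, we assume
\begin{equation}\label{super}
\kappa b_c<1<\kappa R_c .
\end{equation}
The second inequality has a simple meaning. An isolated error injects a disturbance of mean size $\mu$. The linear part of (\ref{D}) passes it on with total gain $\kappa/(1-\kappa b)$. If the disturbance is thinly spread, each unit of it causes $2\phi(r)$ new errors. The product of these three numbers exceeds one exactly when $\kappa R_c>1$.

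Accordingly, we can fix $\kappa_0<\kappa$, $\lambda<2\phi(r)$, $B<\infty$, $h\in\mathbb N$ and $\eta$, all positive and depending only on $\kappa$ and $r$, such that
\begin{equation}\label{gain}
\lambda\,E(|\eps_0|\wedge B)\sum_{i=1}^h\kappa_0^ib^{i-1}\ge1+6\eta .
\end{equation}
For large $n$, put $N=n^{7h}$ and $H=2hN+1$. Choose a set $S\subset[N,2N]$ of $n$ integers with the following property, for integers $k_j$:
\begin{equation}\label{free}
\sum_{j\in S}k_jj=0\ \text{ and }\ \sum_{j\in S}|k_j|\le6h\quad\Longrightarrow\quad\text{all }k_j=0 .
\end{equation}
Such a set exists, since $n$ independent uniform points of $[N,2N]$ satisfy a nontrivial relation of this kind with probability at most $(2n+1)^{6h}/N\to0$.

\begin{definition}
A coefficient sequence with sum $\kappa$ is \emph{$n$-spread} if $\alpha_j=\kappa'/n$ for $j\in S$, where $\kappa'\in[\kappa_0,\kappa]$, and $\alpha_j=0$ for all other $j\le H$. An error $s$ is \emph{terminal} if there is no error in $(s,s+H]$. An \emph{error time} is a random time $\tau\ge1$ such that $\{\tau=t\}\in\F_{t-1}$ for all $t$, and $\chi_\tau\ne0$ on $\{\tau<\infty\}$.
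\end{definition}

Conditional statements about an error time $\tau$ are understood on $\{\tau<\infty\}$. The following estimates hold whatever happened before $\tau$, and whatever the coefficients beyond lag $H$ are.

\begin{theorem}\label{T:run}
There are $a_1,p_0>0$ such that the following holds for all large $n$ and all $n$-spread sequences. Let $\tau$ be an error time, and let $\tau=\tau_1<\tau_2<\cdots$ be the successive errors from $\tau$ on. Then, given $\F_{\tau-1}$:
\begin{itemize}
\item[(i)] with probability at least $2p_0$, no $\tau_i$ with $i\le\E^{a_1n}$ is terminal;
\item[(ii)] with probability at least $1-\E^{-a_1n}$, no finite $\tau_i$ with $n\le i\le\E^{a_1n}$ is terminal.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: territories.} For $1\le i\le h$, let $\Gamma_i(s)$ consist of the points $s+\sum_{j\in A}j$ with $A\subset S$ and $|A|=i$. By (\ref{free}), different sets $A$ give different points. We call $\Gamma(s)=\bigcup_{i\le h}\Gamma_i(s)\subset(s,s+H)$ the territory of $s$. Say that $u$ \emph{reaches} $t$ if $t-u$ is a sum of elements of $S$, with repetitions and the empty sum allowed. We claim that
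\begin{equation}\label{reach}
\text{each }u>s\text{ reaches at most a fraction }i/n\text{ of }\Gamma_i(s).
\end{equation}
Indeed, suppose that $u$ reaches $s+\sum_{j\in A}j$, using the lag $j$ exactly $k_j'$ times. Then $\sum_jk'_j\le2h$, and $u-s=\sum_jk_jj$ with $k_j=I(j\in A)-k_j'$ and $\sum_j|k_j|\le3h$. By (\ref{free}), the vector $(k_j)$ is determined by $u-s$. It has a positive entry, because $u>s$. So $A$ must contain one particular lag, which proves (\ref{reach}).

\emph{Step 2: the effect of one error.} Let $s\ge1$ be an error. For $s<t<s+H$ define recursively
\[
D^s_t=\sum_{u\le s}\alpha_{t-u}\zeta_u+\sum_{s+1<u<t}\alpha_{t-u}\theta_uD^s_u .
\]
Comparison with (\ref{D}) and induction on $t$ show that
\begin{equation}\label{shadow}
D_t=D^s_t,\ \text{ unless }t\text{ is reached from }s+1\text{ or from an error }u>s .
\end{equation}
We can write $D^s_t=y_t+\chi_sZ_t\eps_s$, where $y_t$ and $Z_t$ depend only on $\F_{s-1}$ and on those $\theta_u$, $u\ge s+2$, for which $u$ reaches $t$. All of these are independent of $\eps_s$.

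The coefficient $Z_t$ is a sum over the paths from $s$ to $t$ with steps in $S$. If $t=s+\sum_{j\in A}j\in\Gamma_i(s)$, then by (\ref{free}) these paths are the $i!$ orderings of $A$. Each contributes $(\kappa'/n)^i$ times the indicators at its $i-1$ intermediate points. Hence
\[
0\le Z_t\le z_i:=i!\,(\kappa'/n)^i,\qquad E(Z_t\mid\F_{s-1})=z_ib^{i-1}.
\]
For $t\in\Gamma_i(s)$ put $V^s_t=\lambda(|D^s_t|\wedge Bz_i)$, and let
\[
W_s=\sum_{t\in\Gamma(s)}V^s_t,\qquad\bar W_s=E(W_s\mid\F_s).
\]
Then $V^s_t\le C/\binom ni$ and $W_s\le C$. For large $n$, Lemma \ref{L:psi} gives $\psi(D^s_t)\ge V^s_t$. Integrating first over $\eps_s$, we find
\[
E(V^s_t\mid\F_{s-1})\ge\lambda E\big(|y_t+\chi_sZ_t\eps_s|\wedge BZ_t\mid\F_{s-1}\big)\ge\lambda E(|\eps_0|\wedge B)\,z_ib^{i-1}.
\]
Since $\binom niz_i\ge\kappa_0^i(1-\mathrm o(1))$, inequality (\ref{gain}) yields, for large $n$,
\begin{equation}\label{meanW}
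E(\bar W_s\mid\F_{s-1})\ge1+5\eta .
\end{equation}

Next we use the inequality of \citet{Fin}, as in \citet{GLSS}. It states that if $F_1,\dots,F_m\ge0$ are functions of independent variables, each of which enters at most $k$ of the functions, then $E\prod F_l\le\prod(EF_l^k)^{1/k}$. Given $\F_s$, it applies to functions of the $V_t^s$, $t\in\Gamma_i(s)$, with $k=\frac in\binom ni$, by (\ref{reach}). Together with Hoeffding's lemma, it gives
\[
E\Big[\exp\Big(x\sum_{t\in\Gamma_i(s)}\big(V^s_t-E(V^s_t\mid\F_s)\big)\Big)\Bigm|\F_s\Big]\le\E^{Cx^2/n},\qquad x\in\mathbb R .
\]
Therefore
\begin{equation}\label{conc}
P\{W_s<\bar W_s-\eta\mid\F_s\}\le h\E^{-an}.
\end{equation}

\emph{Step 3: terminal errors are unlikely.} Let $M=\lfloor a_2n\rfloor$. By (\ref{reach}), we can choose $a_2\in(0,1)$ so small that the points reached from any $M$ times $u>s$ contribute at most $\eta$ to $W_s$.

Suppose that $\tau_k$ is terminal and $k\le M$. For each $i\le k$, remove from $\Gamma(\tau_i)$ the points reached from $\tau_i+1$ or from one of $\tau_{i+1},\dots,\tau_k$. The remaining sets are disjoint, because every error reaches its whole territory. On the $i$-th of them $D_t=D_t^{\tau_i}$, by (\ref{shadow}). Consequently
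\begin{equation}\label{budget}
\sum_{t=\tau}^{\tau_k+H-1}\psi(D_t)\ge\sum_{i=1}^k(W_{\tau_i}-\eta).
\end{equation}

For a small constant $v>0$, put $w=1-\E^{-v}$ and
\[
\Lambda_T=\exp\sum_{t=\tau}^T\big(w\psi(D_t)-v|\chi_{t+1}|\big),\qquad
\Lambda'_T=\exp\sum_{i:\,\tau_i\le T}w(1+4\eta-\bar W_{\tau_i}).
\]
By (\ref{int}), $\Lambda$ is an $(\F_T)$-supermartingale. By (\ref{meanW}) and Hoeffding's lemma, so is $\Lambda'$ if $v$ is small. Hence $(\Lambda\Lambda')^{1/2}$ is a supermartingale, equal to one at time $\tau-1$. We also take $v$ so small that $2a_3:=w(1+2\eta)-v>0$.

By (\ref{conc}), outside an event of probability $Mh\E^{-an}$ we have $W_{\tau_i}\ge\bar W_{\tau_i}-\eta$ for all finite $\tau_i$ with $i\le M$. If in addition $\tau_k$ is terminal and $k\le M$, then (\ref{budget}) gives, at $T=\tau_k+H-1$,
\[
\log(\Lambda_T\Lambda'_T)\ge w(1+2\eta)k-v(k-1)=v+2a_3k .
\]
The maximal inequality for supermartingales now shows that, for $1\le k_0\le M$,
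\begin{equation}\label{term}
P\{\tau_k\text{ is terminal for some }k\in[k_0,M]\mid\F_{\tau-1}\}\le\E^{-v/2-a_3k_0}+Mh\E^{-an}.
\end{equation}

For $i\ge M$, apply (\ref{term}) with $k_0=M$ to the error time $\tau_{i-M+1}$. It shows that $\tau_i$ is terminal with probability at most $\E^{-2a_1n}$, for a suitable $a_1>0$. A union bound over $M\le i\le\E^{a_1n}$ proves (ii). Adding (\ref{term}) with $k_0=1$ proves (i), with $p_0=(1-\E^{-v/2})/4$.
\end{proof}

We now turn to the effect of a single long lag $L$ with a small coefficient. Longer lags cannot cancel the signal it carries, because their contribution is fixed before that signal is drawn. Shorter lags can cancel it, but only if further errors are present. To express this, put
\[
\cD(J)=\sum_{t\in J}\big(|D_t|\wedge1+|\chi_t|\big),\qquad
\cU_L(J)=\#\Big\{s\in J:\Big|\sum_{j\ge L}\alpha_j\zeta_{s+L-j}\Big|\ge\alpha_L\Big\}.
\]
Both variables are $\F_{\max J}$-measurable.

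\begin{lemma}\label{L:count}
Suppose that the nonzero coefficients are nonincreasing and at most one. Let $\alpha_L>0$, let $J$ be a finite interval, and let $x\ge1$. Given $\F_{\min J-1}$, each of the inequalities
\begin{equation}\label{count}
\cD(J)\le C(\cE(J)+x),\qquad\cE(J)\le C(\cU_L(J)+x)
\end{equation}
fails with probability at most $\E^{-x}$. If $J\subset[1,\infty)$, then always
\begin{equation}\label{det}
\alpha_L\,\cU_L(J-L)\le\cD(J)+\sum_{j<L}\alpha_j\cD(J-j).
\end{equation}
\end{lemma}

\begin{proof}
Let $I_t$ be adapted indicators with $E(I_t\mid\F_{t-1})\ge g_t$, where $g_t\ge0$ is predictable. Then $\exp\sum(g_t/2-I_t)$ is a supermartingale. So $\sum_Jg_t\le2(\sum_JI_t+x)$, except with probability $\E^{-x}$.

The first inequality in (\ref{count}) follows with $I_t=|\chi_{t+1}|$ and $g_t=a(|D_t|\wedge1)$, since $\cE(J+1)\le\cE(J)+1$. The sum in the definition of $\cU_L$ equals $\alpha_L\chi_s\eps_s$ plus an $\F_{s-1}$-measurable variable. So the second inequality follows with $g_s=|\chi_s|P\{|\eps_0|\ge1\}$.

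Finally, $\alpha_L\le\alpha_j$ whenever $j<L$ and $\alpha_j>0$. Thus (\ref{D}) gives
\[
\Big|\sum_{j\ge L}\alpha_j\zeta_{t-j}\Big|\wedge\alpha_L\le|D_t|\wedge1+\sum_{j<L}\alpha_j(|\zeta_{t-j}|\wedge1).
\]
Summing over $t\in J$ and using $|\zeta_s|\wedge1\le|D_s|\wedge1+|\chi_s|$, we obtain (\ref{det}).
\end{proof}

\begin{corollary}\label{C:seed}
In the setting of Lemma \ref{L:count}, let $J$ have $\ell<L$ points, and suppose that $J^+=(J-\ell)\cup J\subset[1,\infty)$. Let $\nu$ be the number of $j\in(\ell,L]$ with $\alpha_j>0$. There is $C_0=C_0(\kappa,r)\ge1$ such that, given $\F_{\min J-L-1}$,
\[
\alpha_L\,\cE(J-L)\le C_0^\nu\,(\cE(J^+)+x)
\]
with probability at least $1-(2\nu+1)\E^{-x}$.
\end{corollary}

\begin{proof}
Apply the first inequality in (\ref{count}) to $J^+$. For each of the $\nu$ lags $j$, apply both inequalities to the interval $J-j$ and the lag $j$. The lags up to $\ell$ contribute at most $\kappa\cD(J^+)$ to (\ref{det}). Hence the numbers $s_j=\alpha_j\cE(J-j)$ satisfy
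\[
s_j\le C\Big(\cE(J^+)+x+\sum_{\ell<i<j}s_i\Big),\qquad\ell<j\le L .
\]
The claim follows by induction over the $\nu$ lags.
\end{proof}

\section{Failure of the residual recursion}
\label{sec:5}

\subsection{Models of finite order}
We first show that the exponential bound of Theorem \ref{T:mean} is attained. The model consists of a fixed set of short lags and one seasonal lag.

\begin{theorem}\label{T:finite}
Assume $(\ref{super})$. There is $a>0$ such that, for all large $p$, some Split--MA process of order at most $p$ with coefficient sum $\kappa$ satisfies
\[
P\{\cE_\infty\ge\E^{ap}\}\ge1-\E^{-ap}.
\]
Its number of nonzero coefficients does not depend on $p$.
\end{theorem}

\begin{proof}
Fix a large $n$, and put $\ell=n^5H$, $Q=2\lfloor p/(2\ell)\rfloor\ge4$ and $L=Q\ell$. Take the $n$-spread sequence with $\kappa'=\kappa-n^{-2}$ and $\alpha_L=n^{-2}$.

Divide time into cells $J_i=(i\ell,(i+1)\ell]$, $i\in\Z$. A cell is \emph{full} if it contains at least $n^5$ errors. It is \emph{good} if it satisfies both inequalities (\ref{count}) with $x=n$, together with the following condition:
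\begin{itemize}
\item for $i<0$, the cell is full;
\item for $i\ge0$, if $\cE(J_i)\ge n$ then $J_{i+1}$, $J_{i+2}$ and $J_{i+3}$ are full.
\end{itemize}
Given $\F_{i\ell}$, the cell $J_i$ fails to be good with probability at most $\delta_n$, where $\delta_n\to0$ and $\delta_n$ does not depend on $i$ or $p$. For (\ref{count}), this is Lemma \ref{L:count}. For $i<0$, it follows from $|\chi_t|=\theta_t$ and the law of large numbers. For $i\ge0$, apply Theorem \ref{T:run}(ii) to the first error in $J_i$, and note that $\E^{a_1n}>n+4\ell$.

Whether $J_i$ is good is decided by $\F_{(i+4)\ell}$. Hence any $k$ given cells all fail to be good with probability at most $\delta_n^{k/4}$.

Suppose that $i+Q-1\ge0$, that $J_i$ is full, and that $J_i$, $J_{i+Q-1}$, $J_{i+Q}$ are good. Then (\ref{count}) and (\ref{det}) give
\[
n^{-2}(n^5/C-n)\le C\big(\cE(J_{i+Q-1})+\cE(J_{i+Q})+n\big).
\]
For large $n$, one of these two cells therefore contains at least $n$ errors. In either case $J_{i+Q+1}$ and $J_{i+Q+2}$ are full.

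We compare this with oriented percolation on the sites $(x,y)$ with $0\le x\le Q$, $y\ge0$ and $x+y$ even. Assign to a site the index
\[
i(x,y)=y\big(Q+\tfrac32\big)+\tfrac12(x-Q)-1 .
\]
This map is injective. The row $y=0$ has negative indices, and the other rows have positive ones. The steps to $(x\pm1,y+1)$ increase the index by $Q+2$ and $Q+1$.

Call a site with index $i$ \emph{open} if $J_i$, $J_{i+Q-1}$ and $J_{i+Q}$ are good. Each cell is involved in at most three sites. So any $k$ given sites are all closed with probability at most $\delta^k$, where $\delta=3\delta_n^{1/12}$. We fix $n$ so large that $4\delta^{1/4}\le1/8$. Let $\cC$ be the set of endpoints of oriented paths from row $0$ whose sites, except possibly the last, are open. By the preceding step, every site of $\cC$ above row $0$ represents a full cell.

We finish with the usual contour argument (cf.\ \citealp{Dur}). Tile the strip $0\le x\le Q$ by the diamonds $|x'-x|+|y'-y|\le1$ around the sites, and regard everything below row $0$ as part of $\cC$. Suppose that $\cC$ misses row $2^Q$. Then its upper boundary contains a path of $k\ge Q$ distinct edges from $x=0$ to $x=Q$, with $\cC$ on its right. There are at most $2^Q4^k$ such paths of length $k$. At least half of the edges are traversed to the right. Each of these separates a site of $\cC$ from a successor outside $\cC$, so that site is closed. A site accounts for at most two such edges. Thus $\cC$ misses row $2^Q$ with probability at most
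\[
2^Q\sum_{k\ge Q}4^k\delta^{k/4}\le2^{-Q}.
\]
Otherwise $\cE_\infty\ge2^Q$. Since $\ell$ is fixed, the theorem follows.
\end{proof}

\subsection{Models of infinite order}
We can now prove the main result.

\begin{theorem}\label{T:main}
Assume $(\ref{super})$, and let $0<\gamma<1$. There are $\rho>0$ and coefficients $\alpha_j\ge0$ with $\sum_j\alpha_j=\kappa$ and $\sum_jj^\gamma\alpha_j<\infty$ such that, almost surely,
\begin{equation}\label{main}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TI(\hth_t\ne\theta_t)\ge\rho,\qquad
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Te_t^2\ge\sigma^2(1+\rho^2).
\end{equation}
In particular, the residual recursion is not consistent.
\end{theorem}

\begin{proof}
\emph{Step 1: the coefficients.} Fix $\beta\in(\gamma,1)$ with $\beta\ge1/2$, and an integer $d\ge2/(1-\beta)$. Note that $d\ge4$. We shall choose a large integer $K$, and after it a large $n$. Put $m_k=3\lceil\sqrt k\,\rceil$ and $\ell_K=n^2H$, and for $k\ge K$ define
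\[
\ell_{k+1}=m_k\ell_k,\qquad L_k=\ell_{k+d},\qquad M_k=n^2(\ell_k/\ell_K)^\beta,\qquad w_k=2^k/M_k .
\]
The lags of level $k$ are $iL_k$ with $1\le i<m_{k+d}$. They lie in $[L_k,L_{k+1})$, and each receives the coefficient $w_k$. For large $K$ we have $w_{k+1}/w_k=2m_k^{-\beta}\le1/2$. So these coefficients decrease, and their sum is at most $C(K,d)n^{-2}$. Distribute the rest of the mass $\kappa$ equally over $S$.

For large $n$, the resulting sequence is $n$-spread and satisfies the assumption of Lemma \ref{L:count}. Moreover,
\[
\sum_{j>H}j^\gamma\alpha_j\le\sum_{k\ge K}m_{k+d}L_{k+1}^\gamma w_k<\infty,
\]
because $L_{k+1}/\ell_k$ grows polynomially in $k$, while $\ell_k^{\beta-\gamma}$ grows faster than any exponential.

\emph{Step 2: survival on all scales.} Let $\tau$ be an error time. The \emph{$k$-cells} are the intervals $\tau+[i\ell_k,(i+1)\ell_k)$, $i\ge0$. Let $\cA_k(\tau)$ be the event that each $k$-cell in $[\tau,\tau+L_k)$ contains at least $M_k$ errors. We claim that, for every error time,
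\begin{equation}\label{surv}
P\Big(\bigcap_{k\ge K}\cA_k(\tau)\Bigm|\F_{\tau-1}\Big)\ge p_0 .
\end{equation}

For large $n$ we have $\E^{a_1n}>L_{K+d}$. By Theorem \ref{T:run}(i), with probability at least $2p_0$, any $H$ consecutive times in $[\tau,\tau+L_{K+d})$ contain an error. Since $\ell_k/H\ge M_k$, the events $\cA_K(\tau),\dots,\cA_{K+d}(\tau)$ then all occur.

Let $k\ge K+d$, and assume that $\cA_{k-d}$ has conditional probability at least $p_0$ at every error time. We bound the probability of $\cA_k(\tau)\setminus\cA_{k+1}(\tau)$. The interval $[\tau,\tau+L_{k+1})$ consists of at most $Q_k=m_{k+d}^{d+1}$ cells of level $k$.

Let $J$ be one of them, lying outside $[\tau,\tau+L_k)$. For some lag $L$ of level $k$, the interval $J-L$ is a $k$-cell inside $[\tau,\tau+L_k)$. On $\cA_k(\tau)$ we thus have $\alpha_L\cE(J-L)\ge2^k$. The lags in $(\ell_k,L]$ belong to the levels $k-d,\dots,k$, so their number is at most $\nu_k=(d+1)m_{k+d}=\mathrm O(\sqrt k)$. Take $K$ so large that $2^k>C_0^{\nu_k}k$ for $k\ge K$, and apply Corollary \ref{C:seed} with $x=k$. Outside an event of probability $Q_k(2\nu_k+1)\E^{-k}$, the event $\cA_k(\tau)$ then implies that
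\begin{equation}\label{pairs}
\text{any two consecutive }k\text{-cells in }[\tau,\tau+L_{k+1})\text{ contain an error.}
\end{equation}

Split each $(k+1)$-cell into $m_k/3\ge\sqrt k$ triples of consecutive $k$-cells. In a given triple, let $\tau'$ be the first error in its first two cells, if there is one. The interval $[\tau',\tau'+\ell_k)$ lies in the triple, and $\ell_k=L_{k-d}$. So, if $\cA_{k-d}(\tau')$ occurs, the number of errors in the triple is at least
\[
M_{k-d}\frac{\ell_k}{\ell_{k-d}}=M_k\Big(\frac{\ell_k}{\ell_{k-d}}\Big)^{1-\beta}\ge M_km_{k-d}^2\ge M_{k+1},
\]
for large $K$. Say that the triple \emph{fails} if $\tau'$ exists and $\cA_{k-d}(\tau')$ does not occur. Given the past before the triple, this has probability at most $1-p_0$, and it is decided by the end of the triple. If (\ref{pairs}) holds and $\cA_{k+1}(\tau)$ does not, then all triples of some $(k+1)$-cell fail. Hence
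\[
P\big(\cA_k(\tau)\setminus\cA_{k+1}(\tau)\mid\F_{\tau-1}\big)\le Q_k\Big[(2\nu_k+1)\E^{-k}+(1-p_0)^{\sqrt k}\Big].
\]
The right side is summable in $k$, and it depends on neither $K$ nor $n$. Choose $K$ so that its sum over $k\ge K$ is at most $p_0$. By induction, $\cA_K(\tau)\cap\dots\cap\cA_k(\tau)$ has conditional probability at least $p_0$ for all $k$ and all error times. This proves (\ref{surv}). From now on $K$ and $n$ are fixed.

\emph{Step 3: survival is certain.} Apply Corollary \ref{C:seed} to $J=(L_k-\ell_k,L_k]$, with $L=L_k$ and $x=k$. The variable $\cE(J-L)=\sum_{-\ell_k<t\le0}\theta_t$ exceeds $M_k=\mathrm o(\ell_k)$ with probability tending to one. So $J^+$ contains an error with probability tending to one, and hence $\cE_\infty=\infty$ almost surely. By (\ref{surv}) and L\'evy's zero--one law, there is almost surely an error $\tau^*\ge1$ for which all the events $\cA_k(\tau^*)$ occur.

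\emph{Step 4: positive density.} Call an error \emph{$k$-late} if the preceding error is positive and lies more than $2\ell_k$ steps earlier. Let $s_1<s_2<\cdots$ be the $k$-late errors. They are error times, and $\cA_k(s_i)$ implies $s_{i+1}\ge s_i+L_k$. We regard this inequality as true when $s_i=\infty$. It has probability at least $p_0$ given $\F_{s_i-1}$, and it is decided by $\F_{s_{i+1}-1}$.

By Azuma's inequality, it holds for at least $p_0i/2$ of the first $i$ indices, except with probability $\E^{-ai}$. These bounds are summable over all pairs $i\ge k\ge K$. By the Borel--Cantelli lemma, there is a finite random variable $U$ such that the number $n_k(T)$ of $k$-late errors up to time $T$ satisfies
\begin{equation}\label{late}
n_k(T)\le\frac{2T}{p_0L_k}+k+U\qquad\text{for all }k\ge K\text{ and }T\ge1 .
\end{equation}

Since $d\ge4$, we have $\ell_{k+1}/L_k\le k^{-3/2}$. Fix $k_1\ge K$ with $\sum_{k\ge k_1}k^{-3/2}\le p_0/8$. For large $T$, let $k_2$ be the least $k$ with $L_k\ge2T$. Then $L_{k_2-1}<2T$, and so $k_2\ell_{k_2}=\mathrm o(T)$.

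By $\cA_{k_2}(\tau^*)$, every gap between successive errors which starts in $[\tau^*,T]$ has length at most $2\ell_{k_2}$. Sorting the gaps by length and using (\ref{late}), we obtain
\begin{align*}
T&\le\tau^*+2\ell_{k_2}+2\ell_{k_1}\cE([1,T])+\sum_{k=k_1}^{k_2-1}2\ell_{k+1}n_k(T)\\
&\le2\ell_{k_1}\cE([1,T])+T/2+\mathrm o(T).
\end{align*}
This is the first assertion in (\ref{main}), with $\rho=1/(4\ell_{k_1})$.

By (\ref{int}) and the strong law for martingales, $\liminf T^{-1}\sum_{t=1}^T\psi(D_t)\ge\rho$. As $\psi(x)\le|x|\wedge1$, Fatou's lemma excludes $D_t\to0$ in probability. The same bound gives $\liminf T^{-1}\sum_{t=1}^TD_t^2\ge\rho^2$. The strong law also yields $\sum_{t=1}^T\eps_tD_t=\mathrm o\big(\sum_{t=1}^TD_t^2\big)$. Expanding $e_t^2=(\eps_t+D_t)^2$ proves the second assertion.
\end{proof}

\begin{remark}
The proof of (\ref{surv}) does not use the initial values. Even if the whole past were known exactly, a single wrong indicator would lead to permanent failure with probability at least $p_0$.
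\end{remark}

\begin{remark}
The mean of the squared residuals is the conditional Gaussian likelihood estimator of $\sigma^2$ when the other parameters are known. It is also the mean squared error of the one-step forecasts computed from (\ref{rec}). By (\ref{main}), this estimator is inconsistent and these forecasts remain suboptimal. Yet by Theorem \ref{T:inv} the best forecast from the observed past has error variance exactly $\sigma^2$.
\end{remark}

\section{Application to the integrated GSB process}
\label{sec:6}

The integrated case $\kappa=1$ is the one proposed by \citet{SMJ} for series with permanent breaks. Here $\kappa b_c<1$ for every $c$, whereas $R_c\le1$ is equivalent to
\[
\frac{1-\Phi(r)}{\phi(r)}\ge\sqrt{\frac2\pi},\qquad r=\frac{\sqrt c}{\sigma}.
\]
The left side is Mills' ratio, which decreases strictly from $\sqrt{\pi/2}$ to $0$. So equality holds at a unique point $r_*\approx0.651$. Put $c_*=r_*^2\approx0.424$. Since $c_*<1$, the previous theorems cover all values of $c$.

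\begin{corollary}\label{C:int}
Consider the Split--MA processes with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. For every $c>0$, their innovations are determined by the present and past observations. Moreover:
\begin{itemize}
\item[(i)] The residual recursion is consistent for all of them if and only if $c\le c_*\sigma^2$.
\item[(ii)] Let $c>c_*\sigma^2$ and $\gamma>0$. The recursion is consistent for all of them with $\sum_jj^\gamma\alpha_j<\infty$ if and only if $\gamma\ge1$.
\item[(iii)] Let $\mathfrak E_p$ be the supremum of $E\cE_\infty$ over those of order at most $p$. If $c<c_*\sigma^2$, then $\mathfrak E_p=\mathrm O(p)$. If $c>c_*\sigma^2$, then $\E^{ap}\le\mathfrak E_p\le\E^{Cp}$ for large $p$.
\end{itemize}
\end{corollary}

\begin{proof}
The first statement is Theorem \ref{T:inv}. Part (i) follows from Theorems \ref{T:sub} and \ref{T:main}, and part (ii) from Theorems \ref{T:mean} and \ref{T:main}. Part (iii) follows from Theorems \ref{T:sub}, \ref{T:mean} and \ref{T:finite}.
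\end{proof}

\begin{remark}
The threshold corresponds to $b_c\approx0.485$. The value $b_c=0.6827$ used in the simulations of \citet{SMJ} lies above it, and so do all but one of their empirical estimates. Their fitted models have order one, so the recursion with the true parameters is justified for them by Theorem \ref{T:mean}. At the same values of $b_c$, however, a model of order $p$ can need an exponentially long burn-in period. By Theorem \ref{T:inv}, $\mathrm O(p\log p)$ observations already determine the current shock to any fixed accuracy.
\end{remark}

\section{Conclusion}
\label{sec:7}

For the GSB process, the shocks can be determined by the data and still not be found by the residual recursion. The condition $\kappa b_c<1$ ensures the former. The recursion also has to absorb its own classification errors, and these add the second term in (\ref{R}). In the integrated model, the resulting threshold is necessary and sufficient for consistency over all coefficient sequences.

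Two questions are not settled here. The sequences of Section \ref{sec:5} are sparse, and we do not know whether the recursion can also fail for smooth sequences with infinite mean lag, such as those of fractional differencing. For $\kappa<1$, Theorems \ref{T:sub} and \ref{T:main} also leave open the region where $c>\sigma^2$ and $\kappa R_c\le1$.

\end{document}
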